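\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm,latexsym}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\ext}{ex}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title{Positive control systems in Banach lattices.\\ Reachability and transport networks.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Time-invariant positive linear systems in continuous time are studied on an arbitrary Banach lattice, with $m<\infty$ inputs that may act through the boundary. It is shown that if the states reached from $0$ by nonnegative controls in a fixed finite time are dense in the positive cone, then the system is a transport network. Its states are functions on at most $2m$ segments and $2m$ points, they move with unit speed along the segments, and all the remaining interaction has rank at most $2m$. This gives necessary and sufficient conditions for approximate positive reachability in finite time and, for admissible input operators, for exact positive reachability on an interval by $L^p$ controls, $1<p<\infty$. For states and controls in $L^2$ the latter holds if and only if a modified Gram operator is an invertible multiplication operator. On arbitrary time scales and with infinitely many inputs the same Gram condition characterizes positive reachability with bounded cost, and the bound on the cost cannot then be omitted.
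\end{abstract}

\section{Introduction}

Amounts of a substance, population densities and flows in a network are nonnegative, and often they can be influenced only by adding material. The basic control problem for such systems is positive reachability: can every nonnegative state be produced from zero by a nonnegative control?

In finite dimension the answer depends strongly on the model of time. A discrete-time system is positively reachable when its reachability matrix has a monomial submatrix, and the canonical forms are built from shift registers \cite{CS}, \cite{BRS}. Commault and Alamir \cite{CA} proved that $x'=Ax+Bu$ is positively reachable on an interval only in the trivial case: $A$ is diagonal and every coordinate has its own input (see also \cite{V}). Bartosiewicz \cite{B1}, \cite{B2} found one criterion that covers both cases and all other time scales. It requires that a Gram matrix, in which each input is integrated over its own finite union of intervals, be monomial.

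Much less is known in infinite dimension. Schanbacher \cite{S} studied approximate reachability of a cone and found that it is hard to achieve. Engel and Kramar Fijav\v{z} \cite{EK} computed positive reachable sets of boundary control systems and showed that some flows in networks are exactly positively reachable. Dual tests are given in \cite{EG} and, for general conic constraints, in \cite{PTZ}. These works supply examples and tests for a given system. To our knowledge, the question of which systems have the property has remained unanswered. The finite-dimensional proofs start by steering the system to a basis vector, and the positive cone of $L^p(0,1)$ has no such vectors.

In this paper we answer the question for time-invariant continuous-time systems with $m<\infty$ inputs and a finite horizon. The state space is any Banach lattice, the semigroup is any positive $C_0$-semigroup, and the input operator may be unbounded. The main result, Theorem~\ref{main}, says that approximate positive reachability forces the impulse responses, taken from at most $2m$ time intervals, to form a coordinate system for the positive cone. In these coordinates the system is a transport equation with a coupling of rank at most $2m$ (Theorem~\ref{transport}). No spatial structure is assumed. The one-dimensional network is a consequence of reachability.

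For exact reachability by $L^p$ controls, $1<p<\infty$, with an admissible input operator, the state space must be $L^p$ over the segments together with at most $m$ eigenvectors (Theorem~\ref{exact}). The theorem of Commault and Alamir is the case without segments. This also explains the contrast between discrete and continuous time stressed in \cite{B1}. The criterion is the same for both, but a shift register in continuous time is a delay line, and a delay line does not fit into $\R^n$. As a consequence, the Gram criterion of \cite{B1} holds for these systems in $L^2$. For arbitrary time scales and infinitely many inputs we show that it characterizes reachability with bounded cost.

Section~\ref{sec2} collects the tools. Section~\ref{sec3} introduces the coordinate systems and derives the transport form. Approximate reachability is treated in Section~\ref{sec4} and exact reachability in Section~\ref{sec5}.

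\section{Preliminaries}\label{sec2}

All spaces are real. Standard references are \cite{MN} for Banach lattices, \cite{Ph} for simplices and \cite{EN} for semigroups.

\subsection{Cones and lattices}

The positive cone of a Banach lattice $X$ is denoted by $X_+$. A positive linear map between Banach lattices is continuous. A finite-dimensional Banach lattice is lattice isomorphic to $\R^n$. The norm of $X$ is \emph{order continuous} iff all order intervals $[0,x]$ are weakly compact. This holds for $L^1$ and for reflexive spaces.

All $L^2$ spaces are taken over $\sigma$-finite measures. A bounded operator $W$ on $L^2(\Omega)$ is a multiplication operator iff $\langle Wy,z\rangle=0$ whenever $y$ and $z$ have disjoint supports. By $\chi_S$ we denote the indicator of $S$ and also multiplication by it.

We write $v\sim w$ if $v,w$ are nonzero vectors and $v=\alpha w$ for some $\alpha>0$. A nonzero element $x$ of a convex cone $C$ is \emph{extreme} if $x=y+z$ with $y,z\in C$ implies $y\in\R_+x$.

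\begin{lemma}\label{extreme}
Let $C$ be a closed convex cone in a Banach space and let $x=\int f\,d\nu$ be a Bochner integral of a $C$-valued function with respect to a positive measure. If $x$ is extreme, then $f\sim x$ on a set of positive measure.
\end{lemma}

\begin{proof}
The integral of $f$ over any measurable set belongs to $\R_+x$. So the image of $f$ in the quotient by $\R x$ vanishes almost everywhere. Thus $f=\alpha x$ for a scalar function $\alpha$ with integral $1$.
\end{proof}

\subsection{Simplices}

A compact convex subset $K$ of a normed space is a \emph{simplex} if the cone $\{(tx,t):x\in K,\ t\geq0\}$ makes its linear span a vector lattice. The set $\ext K$ of extreme points of $K$ is Borel. We use the theorem of Choquet and Meyer in the following form.

\begin{theorem}[{\cite[Sections 3, 10, 11]{Ph}}]\label{choquet}
Every point $x$ of a simplex $K$ is the barycenter of exactly one Borel probability measure $\pi_x$ on $\ext K$. For every Borel set $D$ the function $x\mapsto\pi_x(D)$ is Borel.
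\end{theorem}

\subsection{Positive semigroups}

Let $A$ generate a $C_0$-semigroup $e^{tA}$ on a Banach lattice $X$, with growth bound $\omega$. For $\lambda>\omega$ put $R_\lambda=(\lambda-A)^{-1}$. Fix $\lambda_0>\omega$ and write $R=R_{\lambda_0}$. The space $X_{-1}$ is the completion of $X$ in the norm $\|Rx\|$. The semigroup extends to a $C_0$-semigroup on $X_{-1}$, and $R$ extends to an isometry of $X_{-1}$ onto $X$. The averages
\[ M_t=\frac1t\int_0^te^{sA}\,ds \]
map $X_{-1}$ continuously into $X$. As $t\to0$ we have $M_tx\to x$ in $X_{-1}$, and also in $X$ if $x\in X$.

Suppose that the semigroup is positive. As in \cite{BJVW}, we order $X_{-1}$ by the closure $C$ of $X_+$ in $X_{-1}$. The properties of $M_t$ give
\begin{equation}\label{cone}
C=\{x\in X_{-1}: M_tx\in X_+\text{ for all }t>0\}.
\end{equation}
Hence $C\cap X=X_+$ and $C\cap(-C)=\{0\}$. Moreover $e^{tA}C\subseteq C$ and $R_\lambda C\subseteq X_+$. In particular, the norm of $X_{-1}$ is monotone on $C$.

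\section{Positive control systems}\label{sec3}

We consider the system $\Sigma$ given by
\begin{equation}\label{sys}
x'(t)=Ax(t)+Bu(t),\qquad Bu=\sum_{i=1}^m b_iu_i,
\end{equation}
where $b_1,\dots,b_m\in X_{-1}$. This is the usual way to include boundary controls. Let $Z_\tau=\{1,\dots,m\}\times[0,\tau]$ and $Z_\infty=\{1,\dots,m\}\times[0,\infty)$. The \emph{response} at $(i,s)\in Z_\infty$ is
\[ v(i,s)=e^{sA}b_i\in X_{-1}. \]
We identify a control on $[0,\tau]$ with the function $u(i,s)=u_i(\tau-s)$ on $Z_\tau$. The state reached from $0$ at time $\tau$ is then
\[ \Phi_\tau u=\sum_{i=1}^m\int_0^\tau v(i,s)u(i,s)\,ds. \]
If $u$ is a step function, then $\Phi_\tau u\in X$.

\begin{definition}
The system $\Sigma$ is \emph{positive} if every trajectory with initial state in $X_+$ and a nonnegative step control stays in $X_+$.
\end{definition}

The constant unit control in the $i$th input steers $0$ to $tM_tb_i$. So, by \eqref{cone}, $\Sigma$ is positive iff the semigroup is positive and all $b_i$ belong to $C$. From now on $\Sigma$ is assumed to be positive.

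We first describe how responses can repeat. A response that vanishes stays zero, so there is $d_i\in[0,\infty]$ such that $v(i,s)\neq0$ exactly for $s<d_i$. Together with continuity this shows that
\begin{equation}\label{least}
\text{every nonempty set }\{s\geq s_0: v(i,s)\sim w\}\text{ has a least element.}
\end{equation}
Order $Z_\infty$ by time and, for equal times, by index. A point $g$ is \emph{new} if $v(g)\neq0$ and there is no earlier $g'$ with $v(g')\sim v(g)$. By \eqref{least}, for every nonzero response $w$ there is exactly one new point $g$ with $v(g)\sim w$.

If $(i,s)$ is not new, then neither is $(i,s+r)$ for $r>0$. So the new times of the $i$th input form an initial interval $N_i$ of $[0,\infty)$. Let $T_i=\sup N_i$, with $T_i=0$ if $N_i$ is empty. If $T_i<\infty$ and $v(i,T_i)\neq0$, the new point $g_i$ with $v(g_i)\sim v(i,T_i)$ is called a \emph{mark}. There are at most $m$ marks.

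A vector $w\in X_{-1}$ is \emph{stationary} if $e^{tA}w\sim w$ for all $t\geq0$. Equivalently, $w\in X$ and $w$ is an eigenvector of $A$.

\begin{lemma}\label{marks}
{\bf i)} If $w_n\to w\neq0$ in $X_{-1}$, $0<\delta_n\to0$ and $e^{\delta_nA}w_n\sim w_n$, then $w$ is stationary.\\
{\bf ii)} The response at a new point $(k,s)$ is stationary iff $s=T_k$. Such a point is a mark.\\
{\bf iii)} Let $(i,s)$ and $(j,s')$ be new, let $v(i,s)$ be nonstationary, and let $v(j,s'+r)\sim v(i,s)$ for some $r>0$. Then $(j,s')=(i,s-r)$ or there is a mark in $\{i\}\times(s-r,s]$.
\end{lemma}

\begin{proof}
i) We have $e^{\lfloor t/\delta_n\rfloor\delta_nA}w_n\sim w_n$. In the limit $e^{tA}w=f(t)w$. The function $f$ is continuous, $f(t+t')=f(t)f(t')$ and $f(0)=1$, so $f>0$.

ii) If $v(k,s)$ is stationary, no later time of the $k$th input is new, so $s=T_k$.

Conversely, let $(k,T)$ be new with $T=T_k$. This point is the mark $g_k$. For small $\varepsilon>0$ there is $(j,s_\varepsilon)$ earlier than $(k,T+\varepsilon)$ with $v(j,s_\varepsilon)\sim v(k,T+\varepsilon)$. Along a sequence $\varepsilon\to0$ the index $j$ is constant and $s_\varepsilon\to s_*\leq T$. Fix $r>0$ with $T+2r<d_k$. For $\varepsilon<r$ we have $v(j,s_\varepsilon+r)\neq0$, so $v(j,s_*)\neq0$. Hence $v(j,s_*)\sim v(k,T)$. Since $(k,T)$ is new, $s_*=T$ and $j\geq k$. The last inequality forces $s_\varepsilon<T+\varepsilon$. Now
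\[ v(j,T+\varepsilon)\sim v(k,T+\varepsilon)\sim v(j,s_\varepsilon), \]
and i) applies to the vectors $v(j,s_\varepsilon)$ and the numbers $T+\varepsilon-s_\varepsilon$.

iii) If $(j,s'+r)$ is new, it equals $(i,s)$. Otherwise $s'\leq T_j\leq s'+r$. Since $v(j,s')$ is not stationary, $s'<T_j$ by ii). Thus $v(i,s)\sim e^{\rho A}v(g_j)$ with $\rho=s'+r-T_j\in[0,r)$.

By \eqref{least} we can choose a mark $(k,t)$ and $\rho\geq0$ such that $v(k,t+\rho)\sim v(i,s)$ and $\rho$ is as small as possible. Then $\rho<r$, and $t<T_k$ by ii). If $t+\rho\geq T_k$, the mark $g_k$ would give the smaller value $\rho-(T_k-t)$. So $(k,t+\rho)$ is new and equals $(i,s)$. The required mark is $(i,s-\rho)$.
\end{proof}

We now define the counterpart of a monomial submatrix of the reachability matrix. A \emph{network} is a bounded set $G\subseteq Z_\infty$ on which $v\neq0$ and which is a disjoint union of finitely many intervals
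\[ G_j=\{i_j\}\times[a_j,c_j)\qquad\text{or}\qquad G_j=\{i_j\}\times[a_j,c_j],\qquad j=1,\dots,N. \]
A closed interval may be a single point. The nonempty sets $\{i_j\}\times[a_j,c_j)$ are the \emph{segments}, and $G^\circ$ is their union. The remaining points of $G$ are the \emph{nodes}. The vector $o_j=v(i_j,c_j)$ is the \emph{outlet} of $G_j$.

Let $G^\varepsilon=\{(i,s)\in G:s<d_i-\varepsilon\}$. Measures on $G$ are always Borel and finite on each $G^\varepsilon$, $\varepsilon>0$. For a positive measure $\mu$ we put
\[ \int_Gv\,d\mu=\lim_{\varepsilon\to0}\int_{G^\varepsilon}v\,d\mu \]
if the limit exists in $X_{-1}$. The limit matters only when some outlet is zero. Otherwise $G^\varepsilon=G$ for small $\varepsilon$.

\begin{definition}
A network $G$ is a \emph{monomial frame} of $\Sigma$ if for every $x\in C$ there is exactly one positive measure $\mu_x$ on $G$ such that $x=\int_Gv\,d\mu_x$. We say that $x$ is \emph{carried by} a set $D$ if $\mu_x(G\setminus D)=0$.
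\end{definition}

By uniqueness, $x\mapsto\mu_x$ is additive and positively homogeneous, so it extends linearly to $C-C\supseteq X$. It is injective, and $x\leq y$ iff $\mu_x\leq\mu_y$.

For a measure $\mu$ on $G$ let $V_\lambda\mu$ be the measure that vanishes at the nodes and has the density
\[ s\mapsto\int_{[a_j,s]}e^{-\lambda(s-\xi)}\,d\mu(\xi) \]
on the $j$th segment. This is the resolvent of pure transport with zero inflow.

\begin{theorem}\label{transport}
Let $G$ be a monomial frame with $N$ intervals. Then:\\
{\bf a)} the map $x\mapsto\mu_x$ is an injective lattice homomorphism on $X$, and for $x\in X$ the measure $\mu_x$ has a density on $G^\circ$;\\
{\bf b)} if $t>0$ and $x\in C$ is carried by $\{i_j\}\times[a_j,c_j-t)$, then $\mu_{e^{tA}x}$ is the translate of $\mu_x$ by $t$;\\
{\bf c)} for $\lambda>\omega$ and $x\in X$
\begin{equation}\label{resolvent}
\mu_{R_\lambda x}=V_\lambda\mu_x+\sum_{j:\,o_j\neq0}\Big(\int_{G_j}e^{-\lambda(c_j-s)}\,d\mu_x\Big)\,\mu_{R_\lambda o_j};
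\end{equation}
{\bf d)} there are positive locally finite measures $n_j$ on the segments and linear functionals $y_j$ on $D(A)$ such that for $x\in D(A)$, on every segment,
\[ \mu_{Ax}=-\partial_s\mu_x+\sum_{j=1}^Ny_j(x)\,n_j. \]
Here $\partial_s$ is the distributional derivative, taken after extension by zero to the left of the segment.
\end{theorem}

\begin{proof}
b) This follows from $e^{tA}v(i,s)=v(i,s+t)$ and uniqueness.

a) If $0\leq\nu\leq\mu_x$, then $\int_Gv\,d\nu$ exists, because the norm is monotone on $C$. For $x,y\in X_+$ let $z=\int_Gv\,d(\mu_x\wedge\mu_y)$. Then $M_tz\leq M_tx\wedge M_ty$, so $z\leq x\wedge y$. Hence $\mu_x\wedge\mu_y\leq\mu_{x\wedge y}$, and the opposite inequality is clear.

Let $w\in R_\lambda C$. Then $w\geq e^{-\lambda t}e^{tA}w$, so b) gives
\begin{equation}\label{excess}
\mu_w(D+t)\geq e^{-\lambda t}\mu_w(D)
\end{equation}
whenever $t>0$ and the Borel sets $D$ and $D+t$ lie in the same segment. If $D\subseteq[a_j,c_j-2\delta]$ is Lebesgue null, then $\int_0^\delta\mu_w(D+t)\,dt=0$ by Fubini's theorem, so $\mu_w(D)=0$. Thus $\mu_w$ has a density on $G^\circ$. The map $x\mapsto\mu_x|_{G^\varepsilon}$ is positive, hence continuous from $X$ to the total variation norm. Since $\lambda R_\lambda x\to x$ as $\lambda\to\infty$, every $\mu_x$ with $x\in X_+$ has a density on $G^\circ$.

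c) For $(i,s)\in G_j$
\[ R_\lambda v(i,s)=\int_s^{c_j}e^{-\lambda(\xi-s)}v(i,\xi)\,d\xi+e^{-\lambda(c_j-s)}R_\lambda o_j. \]
Let $x\in X_+$. Integration gives \eqref{resolvent} for $x_\varepsilon=\int_{G^\varepsilon}v\,d\mu_x$ in place of $x$. Now let $\varepsilon\to0$. The left side converges because $R_\lambda x_\varepsilon\to R_\lambda x$ in $X$, and the right side by monotone convergence.

d) Fix $\lambda>\omega$. By \eqref{excess}, the distribution $n_j=(\lambda+\partial_s)\mu_{R_\lambda o_j}$ is positive. Write \eqref{resolvent} for $(\lambda-A)x$, apply $\lambda+\partial_s$, and use $(\lambda+\partial_s)V_\lambda\mu=\mu$.
\end{proof}

Thus mass travels along a segment without spreading or branching. It is redistributed only at the $N$ outlets.

\section{Essential reachability}\label{sec4}

\begin{definition}
The system $\Sigma$ is \emph{essentially positively reachable on $[0,\tau]$} if the states $\Phi_\tau u$, where $u$ is a nonnegative step function, are dense in $X_+$.
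\end{definition}

This property is preserved when $\tau$ increases. The following theorem is the main result of the paper.

\begin{theorem}\label{main}
Let $\Sigma$ be a positive system with $m$ inputs on a Banach lattice and let $0\leq\tau<\infty$. Then $\Sigma$ is essentially positively reachable on $[0,\tau']$ for every $\tau'>\tau$ iff it has a monomial frame $G\subseteq Z_\tau$. The frame can be chosen to consist of new points and to have at most $2m$ intervals.
\end{theorem}

\begin{proof}
``$\Leftarrow$'' Let $x\in X_+$ and $0<\delta\leq\tau'-\tau$. In $X_{-1}$ the vector $x$ is a limit of finite nonnegative combinations of the $v(g)$, $g\in G$. So in $X$ the vector $M_\delta x$ is a limit of such combinations of the $M_\delta v(g)$. Each $M_\delta v(g)$ is reached on $[0,\tau']$ by a nonnegative step control, and $M_\delta x\to x$ in $X$ as $\delta\to0$.

``$\Rightarrow$'' Fix $\tau'>\tau$. The assumption implies that
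\begin{equation}\label{gen}
C\text{ is the closed convex cone generated by }v(Z_{\tau'}).
\end{equation}

\emph{Step 1. An additive norm.} By \eqref{gen}, $X_{-1}$ is separable, and so is $X=RX_{-1}$. Choose functionals $\psi_n$ of norm at most $1$ that separate the points of $X$, and a number $\lambda_1\in(\omega,\lambda_0)$. These choices do not depend on $\tau'$. The functional
\[ \varphi=\sum_{n}2^{-n}|\psi_n|\circ R_{\lambda_1} \]
is strictly positive on $X_+\setminus\{0\}$, and $\varphi(e^{tA}x)\leq e^{\lambda_1t}\varphi(x)$ for $x\in X_+$.

Let $Y$ be the completion of $X$ in the norm $\varphi(|x|)$. It is a Banach lattice that contains $X$ as a sublattice. The semigroup extends to a positive $C_0$-semigroup on $Y$ of norm at most $e^{\lambda_1t}$. Construct $Y_{-1}$ and its cone $C_Y$ using the same $\lambda_0$. Then $X_{-1}$ is continuously embedded in $Y_{-1}$, and $C_Y\cap X_{-1}=C$ by \eqref{cone}. Since $X_+$ is dense in $Y_+$, \eqref{gen} holds also for $C_Y$ in $Y_{-1}$. On $C_Y$ the norm of $Y_{-1}$ coincides with the continuous linear functional $h=\varphi\circ R$.

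\emph{Step 2. Compactness.} Equip $Y_{-1}$ also with the weaker norm $\|x\|_w=\|R^2x\|_Y$. We show that
\[ K=\{x\in C_Y:h(x)\leq1\} \]
is compact in this norm. Put $\hat v=v/h(v)$ where $v\neq0$, and $\hat v=0$ elsewhere. If $s<d_i<\infty$, then $y=R\hat v(i,s)$ has norm $1$ in $Y$ and $e^{tA}y=0$ for $t\geq d_i-s$. Therefore
\[ \|\hat v(i,s)\|_w=\Big\|\int_0^{d_i-s}e^{-\lambda_0t}e^{tA}y\,dt\Big\|_Y\leq d_i-s. \]
So $\hat v$ is continuous for $\|\cdot\|_w$, even at the times $d_i$.

Let $K'\subseteq K$ be the set of Bochner integrals $\int\hat v\,d\nu$ in $Y_{-1}$, where $\nu$ is a positive measure on $Z_{\tau'}$ of mass at most $1$. These measures form a weak$^*$ compact set. In the norm $\|\cdot\|_w$ the function $\hat v$ is a uniform limit on $Z_{\tau'}$ of continuous functions with finite-dimensional range. Hence $\nu\mapsto\int\hat v\,d\nu$ is continuous on that set, and $K'$ is compact for $\|\cdot\|_w$.

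A finite nonnegative combination $x$ of vectors from $v(Z_{\tau'})$ with $h(x)\leq1$ belongs to $K'$, because $h$ is linear. By \eqref{gen} such combinations are dense in $K$. Thus $K=K'$.

\emph{Step 3. Unique representation.} Let $x,y\in C_Y$ and $z_t=M_tx\wedge M_ty\in Y_+$ for $0<t\leq1$. The numbers $h(z_t)\leq h(M_tx)$ are bounded. By Step 2, $z_t$ converges in $\|\cdot\|_w$ to some $z\in C_Y$ along a sequence $t\to0$. Let $z'\in Y_{-1}$ be any lower bound of $x$ and $y$. The vectors
\[ M_tx-z_t,\qquad M_ty-z_t,\qquad z_t-M_tz' \]
lie in a fixed multiple of $K$. So their limits $x-z$, $y-z$ and $z-z'$ lie in $C_Y$. Hence $z$ is the infimum of $x$ and $y$, and $C_Y-C_Y$ is a vector lattice. (Obtaining lattice operations by regularization is an idea used in \cite{AGS}.) The linear map $(x,t)\mapsto(x,t-h(x))$ takes the cone over $K$ bijectively onto $C_Y\times\R_+$. Therefore $K$ is a simplex.

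Let $G$ be the set of new points whose responses are extreme in $C_Y$. By $K=K'$ and Lemma~\ref{extreme}, every extreme vector of $C_Y$ is a positive multiple of a vector from $v(Z_{\tau'})$. So $G\subseteq Z_{\tau'}$. As $G$ does not depend on $\tau'$, we get $G\subseteq Z_\tau$.

The extreme points of $K$ are $0$ and the extreme vectors of $C_Y$ with $h=1$. Thus $\hat v$ maps $G$ bijectively onto $\ext K\setminus\{0\}$. On the $\sigma$-compact set of all new points $\hat v$ is continuous and injective, so it is a Borel isomorphism onto its image. In particular $G$ is Borel. Apply Theorem~\ref{choquet}, discard the mass at $0$ and divide by $h(v)$. We find that every $x\in C_Y$ is a Bochner integral
\begin{equation}\label{repr}
x=\int_Gv\,d\mu_x\quad\text{in }Y_{-1},\qquad h(x)=\int_Gh(v)\,d\mu_x,
\end{equation}
for exactly one positive measure $\mu_x$.

\emph{Step 4. The shape of $G$.} Cut the sets $\{i\}\times N_i$ at the marks, so that every mark begins a piece. We get at most $2m$ intervals, each containing its left end.

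Let $(i,s)\in G$ lie in a piece with left end $a<s$, and let $0<r\leq s-a$. There is no mark in $\{i\}\times(s-r,s]$. In particular $v(i,s)$ is not stationary, by Lemma~\ref{marks}~ii). Apply $e^{rA}$ to the representation \eqref{repr} of $v(i,s-r)$:
\[ v(i,s)=\int_Gv(j,s'+r)\,d\mu_{v(i,s-r)}(j,s'). \]
By Lemma~\ref{extreme} there is $(j,s')\in G$ with $v(j,s'+r)\sim v(i,s)$. By Lemma~\ref{marks}~iii) this point is $(i,s-r)$. Hence $G$ meets every piece in an initial subinterval, so $G$ is a network with at most $2m$ intervals.

\emph{Step 5. Return to $X$.} Let $x\in C$. The function $h(v)$ is bounded away from zero on $G^\varepsilon$, so $\mu_x$ is finite there and $x_\varepsilon=\int_{G^\varepsilon}v\,d\mu_x\in C$. By \eqref{repr}, the vector $z=x-x_\varepsilon$ belongs to $C_Y\cap X_{-1}=C$ and satisfies $e^{\varepsilon A}z=0$. Consequently
\[ 0\leq Rz=\int_0^\varepsilon e^{-\lambda_0t}e^{tA}z\,dt\leq\int_0^\varepsilon e^{-\lambda_0t}e^{tA}x\,dt=(I-e^{-\lambda_0\varepsilon}e^{\varepsilon A})Rx. \]
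The right side tends to $0$ in $X$, so $x_\varepsilon\to x$ in $X_{-1}$.

If also $x=\lim\int_{G^\varepsilon}v\,d\nu$ with $\nu\geq0$, then $\int_Gh(v)\,d\nu=h(x)<\infty$. This is a representation of the form \eqref{repr}, so $\nu=\mu_x$. Thus $G$ is a monomial frame.
\end{proof}

\begin{rem}\label{kernel}
For the frame just constructed, $g\mapsto\mu_{v(g)}(D)$ is Borel by Theorem~\ref{choquet}. Let $\nu$ be a finite positive measure with bounded support in $Z_\infty$ and let $x=\int v\,d\nu$. Fubini's theorem and uniqueness in \eqref{repr} give
\[ \mu_x(D)=\int\mu_{v(g)}(D)\,d\nu(g). \]
So if $x$ is carried by a Borel set $D$, then so is $v(g)$ for $\nu$-almost every $g$.
\end{rem}

\begin{rem}
Only \eqref{gen} was used in the proof of necessity. So allowing all integrable nonnegative controls gives no further systems.
\end{rem}

\begin{corollary}\label{smooth}
Assume that $e^{tA}b_i\in X$ for all $i$ and all $t>0$, and let $\tau>0$. Then $\Sigma$ is essentially positively reachable on $[0,\tau]$ iff $X$ is lattice isomorphic to $\R^n$ with $n\leq m$ and every standard basis vector is a positive multiple of some $b_i$.
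\end{corollary}

\begin{proof}
``$\Leftarrow$'' Suitable $n$ points $(i,0)$ form a monomial frame in $Z_0$.

``$\Rightarrow$'' At an interior point $g$ of a segment we would have $v(g)\in X$ and $\mu_{v(g)}=\delta_g$, contrary to Theorem~\ref{transport}~a). So the frame is finite and we may take $X=\R^n$. Each basis vector $e_k$ is extreme, hence $e_k\sim e^{sA}b_i$ for some $(i,s)$. The nonnegative matrix $e^{sA}$ has a positive diagonal, so $b_i\sim e_k$.
\end{proof}

The assumption holds for every analytic semigroup, so the corollary covers parabolic systems with finitely many boundary inputs. It holds also for bounded $B$, for which compare \cite{S}.

\begin{rem}
The horizon must be finite. For $x_1'=-x_1+u$, $x_2'=x_1$ the responses are $(e^{-s},1-e^{-s})^T$. The states reached in all finite times together are dense in $\R^2_+$, although $n=2>m=1$. Reachability with free final time is not characterized here.
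\end{rem}

\section{Positive reachability}\label{sec5}

Let $1\leq p<\infty$ and $\tau>0$. We assume that $B$ is \emph{admissible}, which means that $\Phi_\tau$ maps $L^p(Z_\tau)$ into $X$. This map is then bounded, by the closed graph theorem.

\begin{definition}
The system $\Sigma$ is \emph{positively reachable on $[0,\tau]$} if $\Phi_\tau(L^p(Z_\tau)_+)=X_+$.
\end{definition}

For a set $F$ of nodes we identify $L^p(G^\circ)\times\R^F$ with the space of measures that have an $L^p$ density on $G^\circ$ and vanish at the nodes outside $F$.

\begin{theorem}\label{exact}
Let $1<p<\infty$, or let $p=1$ and the norm of $X$ be order continuous. A positive system $\Sigma$ with admissible $B$ is positively reachable on $[0,\tau]$ iff there are a monomial frame $G\subseteq Z_\tau$ and a set $F$ of its nodes such that\\
{\bf a)} $x\mapsto\mu_x$ is a lattice isomorphism of $X$ onto $L^p(G^\circ)\times\R^F$,\\
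{\bf b)} for every $(i,s)\in F$ we have $s<\tau$ and $v(i,s)$ is an eigenvector of $A$.\\
One can take $G$ with at most $2m$ intervals and $F$ with at most $m$ elements.
\end{theorem}

\begin{proof}
``$\Leftarrow$'' The state with coordinates $(f,0)$, $f\geq0$, is reached by the control $f$ extended by zero. For $(i,s)\in F$ the state $v(i,s)$ is reached by a positive constant control on $\{i\}\times[s,\tau)$. Nonnegative combinations of these states fill $X_+$.

``$\Rightarrow$'' Step functions are dense in $L^p$, so Theorem~\ref{main} applies. Let $G$ and $h$ be as in its proof. By admissibility, every $f\in L^p(G^\circ)$ is the measure of the state $\Phi_\tau f$.

\emph{Step 1. Restrictions of states are states.} If $p>1$, then $X$ is a quotient of $L^p$ and hence reflexive. So in all cases order intervals of $X$ are weakly compact, and therefore closed in $X_{-1}$. Let $z\in C$ and $z\leq x\in X_+$. Then
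\[ 0\leq M_tz-(M_tz\wedge x)\leq|M_tx-x|. \]
Thus $M_tz\wedge x\to z$ in $X_{-1}$, and $z\in X_+$ (compare \cite{AGPS}). In particular, the restriction of $\mu_x$ to any Borel set is the measure of an element of $X_+$.

\emph{Step 2. Nodes.} Let $F$ be the set of nodes at which some $\mu_x$, $x\in X_+$, has positive mass. For $g\in F$ Step 1 gives $v(g)\in X_+$, so $v(g)=\Phi_\tau u$ with $u\geq0$. By Remark~\ref{kernel} there is $k$ such that $v(k,s)\sim v(g)$ for a set of $s\in[0,\tau]$ of positive measure. This set contains distinct points arbitrarily close to each other, so $v(g)$ is stationary by Lemma~\ref{marks}~i). Since $g$ is new, its time is less than $\tau$. By Lemma~\ref{marks}~ii) it is a mark. This proves b) and the bound on $F$.

\emph{Step 3. Segments.} Fix a segment $\{i\}\times[a,c)$ with outlet $o$, and identify it with $[a,c)$. It remains to show that the density of every state is in $L^p(a,c)$. For $0<\delta<c-a$ let $D$ be either $[a,c-\delta]$ or $(c-\delta,c)$, and put
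\[ P_D=\{g\in Z_\tau: v(g)\neq0\text{ and }v(g)\text{ is carried by }D\}. \]
We claim that for small $\delta$ and both choices of $D$:
\begin{itemize}
\item[(I)] the masses of $\mu_{v(g)}$, $g\in P_D$, are bounded by some $L<\infty$;
\item[(II)] if $(k,s),(k,s+t)\in P_D$ and $0<t<\delta$, then $\mu_{v(k,s+t)}$ is dominated by the translate of $\mu_{v(k,s)}$ by $t$.
\end{itemize}

Assume this for the moment. By Step 1 it suffices to consider $x\in X_+$ carried by $D$. Write $x=\Phi_\tau u$ with $u\geq0$. By Remark~\ref{kernel} we may assume that $u$ vanishes outside $P_D$. Split $Z_\tau$ into finitely many intervals of length less than $\delta$. Let $J$ be one of them and let $(k,s_0)\in J\cap P_D$. By (II), the contribution to $\mu_x$ of the times $s\geq s_0$ in $J$ is dominated by the convolution of $\mu_{v(k,s_0)}$ with a translate of $u(k,\cdot)$. By (I) and Young's inequality its density has $L^p$ norm at most $L\|u\|_p$. Let $s_0$ decrease to the infimum of such times and sum over $J$. This gives $\mu_x\in L^p(a,c)$.

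\emph{Step 4. Proof of the claim.} For $D=[a,c-\delta]$, property (II) follows from Theorem~\ref{transport}~b). Property (I) follows from \eqref{repr}, because $h(v)$ is bounded on $Z_\tau$ and bounded away from zero on $D$.

Now let $D=(c-\delta,c)$. If $v(k,s)$ is carried by the segment and $\nu=\mu_{v(k,s)}$, then for $t>0$
\begin{equation}\label{split}
v(k,s+t)=\int_{\xi<c-t}v(i,\xi+t)\,d\nu(\xi)+\int_{\xi\geq c-t}v(i,\xi+t)\,d\nu(\xi).
\end{equation}

Suppose first that $o=0$. The second term of \eqref{split} vanishes, which gives (II). For every input $k$ that has a nonzero response carried by the segment, fix one such response $v(k,s_k)$. Then $s_k<d_k<\infty$. Take $2\delta<d_k-s_k$ for all these $k$. If $(k,s)\in P_D$, then $v(k,s+\delta)=0$, so $s\geq d_k-\delta>s_k+\delta$. By \eqref{split} applied to $v(k,s_k)$, the mass of $\mu_{v(k,s)}$ is at most $\mu_{v(k,s_k)}([a,c-\delta])<\infty$. This gives (I).

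Suppose next that $o\neq0$. Then $h(v)$ is bounded away from zero on the whole segment, which gives (I). We show that for small $\delta$
\begin{equation}\label{leave}
\text{no vector }v(i,c+r),\ 0\leq r<\delta,\text{ is carried by }(c-\delta,c).
\end{equation}
For small $\delta$ these vectors are nonzero, and $o$ itself is not carried by $(c-\delta,c)$. So if \eqref{leave} fails, there are $r\in(0,\delta)$ and a finite positive measure $\nu'$ on $(c-\delta,c)$ such that
\[ v(i,c+r+t)=\int v(i,\xi+t)\,d\nu'(\xi)\qquad\text{for all }t\geq0. \]
By induction in steps of length $r$, all $v(i,s)$ with $s\geq c$ lie in the closed convex cone generated by the $v(i,\xi)$, $|\xi-c|\leq\delta$. As $\delta\to0$ these cones decrease to $\R_+o$. If \eqref{leave} failed for arbitrarily small $\delta$, we would get $v(i,c+r)\sim o$. Then $o$ would be carried by $(c-\delta,c)$, a contradiction.

In the situation of (II) the second term of \eqref{split} is carried by $D$. By \eqref{leave} and Remark~\ref{kernel} we get $\nu([c-t,c))=0$, and (II) follows.
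\end{proof}

For $X=\R^n$ there are no segments. Condition b) then says that $A$ is diagonal, and Corollary~\ref{smooth} gives a monomial submatrix of $B$. This is the theorem of \cite{CA}.

\begin{ex}
Consider a line connected to a tank, on $X=L^p(0,1)\times\R$:
\[ f_t+f_\xi=\alpha(\xi)f(t,1)+\beta(\xi)z,\qquad f(t,0)=u_1,\qquad z'=-z+f(t,1)+u_2, \]
where $\alpha,\beta\geq0$ are bounded. On $[0,1]$ the input $u_1$ alone produces every $(f,0)$ with $f\geq0$, because nothing has yet left the line. Short final pulses of $u_2$ approximate $(0,1)$. So the system is essentially positively reachable on $[0,1]$ for all $\alpha,\beta$. If $\beta=0$, it is positively reachable. If $\beta\neq0$, it is not, since by Theorem~\ref{exact} the extreme vector $(0,1)$ of $X_+$ would have to be an eigenvector.
\end{ex}

Let now $X=L^2(\Omega)$ and $p=2$. For $S=\bigcup_k\{k\}\times S_k\subseteq Z_\tau$ the \emph{modified Gram operator} is $W_S=\Phi_\tau\chi_S\Phi_\tau^*$. For $X=\R^n$ it equals
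\[ \sum_{k=1}^m\int_{S_k}e^{sA}b_kb_k^Te^{sA^T}ds, \]
which is the matrix introduced in \cite{B1}. Such a matrix is positive semidefinite, so it is monomial iff it is diagonal and invertible.

\begin{corollary}\label{gram}
Let $X=L^2(\Omega)$, $p=2$ and let $B$ be admissible. Then $\Sigma$ is positively reachable on $[0,\tau]$ iff there are finite unions of intervals $S_1,\dots,S_m$ such that $W_S$ is an invertible multiplication operator.
\end{corollary}

\begin{proof}
``$\Leftarrow$'' As in \cite{B1}, the control
\begin{equation}\label{steer}
u=\chi_S\Phi_\tau^*W_S^{-1}x
\end{equation}
is nonnegative for $x\geq0$, and $\Phi_\tau u=x$.

``$\Rightarrow$'' Take $G$ and $F$ from the proof of Theorem~\ref{exact}. Let $S$ be the union of $G^\circ$ and the intervals $\{i\}\times[s,\tau)$, $(i,s)\in F$. These sets are disjoint by Lemma~\ref{marks}~ii). In the coordinates of Theorem~\ref{exact}~a), the restriction of $\Phi_\tau$ to $L^2(S)$ is the direct sum of the identity on $L^2(G^\circ)$ and one nonzero positive functional for each element of $F$. So it is onto, and its adjoint preserves disjointness of supports. Hence $W_S$ is invertible and is a multiplication operator.
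\end{proof}

Finally we allow an arbitrary time scale $\T$, that is, a nonempty closed subset of $\R$, and inputs with values in a space $L^2(\Lambda)$. Let $Z=([t_0,t_1)\cap\T)\times\Lambda$, with the product of the delta measure of $\T$ and the measure of $\Lambda$. For a well-posed positive system on $L^2(\Omega)$, the map $\Phi$ from controls to the state at $t_1$ is a positive operator on $L^2(Z)$. Nothing else about the system is needed.

\begin{theorem}\label{cost}
Let $\Phi:L^2(Z)\to L^2(\Omega)$ be a positive operator and let $c>0$. The following conditions are equivalent:\\
a) every $x\geq0$ equals $\Phi u$ for some $u\geq0$ with $\|u\|\leq c\|x\|$,\\
b) for some measurable $S\subseteq Z$ the operator $W_S=\Phi\chi_S\Phi^*$ is multiplication by a function $w\geq c^{-2}$.
\end{theorem}

\begin{proof}
b) $\Rightarrow$ a). The control \eqref{steer}, with $\Phi$ in place of $\Phi_\tau$, satisfies $\|u\|^2=\langle W_S^{-1}x,x\rangle\leq c^2\|x\|^2$.

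a) $\Rightarrow$ b). Fix a strictly positive $e\in L^2(\Omega)$. For measurable $D\subseteq\Omega$ put $Z(D)=\{\Phi^*(\chi_De)>0\}$. If $y$ vanishes outside $D$, then $|y|\wedge n\chi_De\to|y|$, so $\Phi^*y$ vanishes outside $Z(D)$. For a finite measurable partition $\pi$ of $\Omega$ let $S_\pi$ be the set of points that lie in at most one $Z(D)$, $D\in\pi$.

Let $y\geq0$ vanish outside $D\in\pi$, and take $u$ for $y$ as in a). For every other $D'\in\pi$ we have $\langle u,\Phi^*(\chi_{D'}e)\rangle=\langle y,\chi_{D'}e\rangle=0$, so $u$ vanishes on $Z(D')$. Thus $u$ vanishes outside $S_\pi$, and $\|y\|^2=\langle u,\chi_{S_\pi}\Phi^*y\rangle$. Therefore
\begin{equation}\label{lower}
\|y\|\leq c\,\|\chi_{S_\pi}\Phi^*y\|.
\end{equation}
For arbitrary $y\geq0$ the functions $\chi_{S_\pi}\Phi^*(\chi_Dy)$, $D\in\pi$, have disjoint supports. Summing squares, we get \eqref{lower} for all $y\geq0$.

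The sets $S_\pi$ decrease under refinement of $\pi$. Their essential intersection $S$ is the intersection of a decreasing sequence of them, so \eqref{lower} holds with $S$ in place of $S_\pi$. If $y$ and $z$ have disjoint supports, then so do $\chi_S\Phi^*y$ and $\chi_S\Phi^*z$. Hence $W_S$ is multiplication by a function $w$, and \eqref{lower} gives $w\geq c^{-2}$.
\end{proof}

\begin{rem}
The bound on the cost cannot be omitted. Let $\T=\{0,1\}$, $\Omega=[0,1]$, $\Lambda=[0,1]^2$ and
\[ (\Phi u)(\xi)=\int_0^1\big(u(\xi,\eta)+u(\eta,\xi)\big)\,d\eta. \]
Every nonzero $x\geq0$ is reached by $u(\xi,\eta)=x(\xi)x(\eta)/(2\int_0^1x)$. On the other hand $(\Phi^*y)(\xi,\eta)=y(\xi)+y(\eta)$. If $W_S$ is a multiplication operator, then $\langle W_S\chi_{[0,r]},\chi_{(r,1]}\rangle=0$ for all rational $r\in(0,1)$. This forces $S$ to be null, so $W_S=0$. Thus with infinitely many inputs the whole cone can be reached without any monomial structure. Corollary~\ref{gram} shows that this cannot happen for system \eqref{sys}.
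\end{rem}

\end{document}
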